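# Mean Shift, Local Maxima, and Nearly Minimax Density Estimation

Claude

*Autonomous unpublished manuscript*

Abstract—**Gaussian mean shift with Cheng's adaptive weights is maximum-entropy clustering, or EM for a mixture with equal masses, and it need not find the global maximum of its objective. This paper shows that, in every fixed dimension $d$, a local maximum is enough when the bandwidth is small. Let $n$ points be drawn from a positive density with $\alpha\ge2$ derivatives and regular, light tails. Use $n$ centers and bandwidth $n^{-1/(2\alpha+d)}$. With high probability, every local maximum whose average log-likelihood exceeds an arbitrary fixed level estimates the density with $L^1$ error $n^{-\alpha/(2\alpha+d)+\varepsilon}$, once its centers are weighted by their cluster sizes. Apart from $\varepsilon$, this exponent is minimax. For Gaussian mixtures with bounded means and with covariances bounded above and below, a suitable small bandwidth gives error $n^{-1/2+\varepsilon}$, with no separation assumption. Mean shift attains these bounds from almost every start near the data. A deterministic variant attains them from the data themselves in polynomially many iterations.**

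Index Terms—**Mean shift, maximum-entropy clustering, EM algorithm, local maxima, Gaussian mixtures, density estimation.**

## I. Introduction

Let $S=(s_1,\dots,s_n)$ be the *data* and $T=(t_1,\dots,t_N)$ the *centers*, all in $\mathbb R^d$. Let $G_h$ be the normal density with covariance $h^2I$. The density of the centers and the *memberships* are

$$p(x)=\frac1N\sum_j G_h(x-t_j),\qquad \psi_j(x)=\frac{G_h(x-t_j)}{Np(x)}. \tag{1}$$

We study the iteration that moves all centers at once by

$$t_j\leftarrow\frac{\sum_{s\in S}\psi_j(s)\,s}{\sum_{s\in S}\psi_j(s)}. \tag{2}$$

This is the mean shift of Fukunaga and Hostetler [1], as generalized by Cheng [2], with the adaptive weight $w(s)=1/(Np(s))$. Cheng identified it with maximum-entropy clustering [3] and ran it with $T$ initialized to $S$ [2, Examples 2 and 5]. It is also the EM algorithm for the average log-likelihood

$$\Lambda(T)=\frac1n\sum_{s\in S}\log p(s).$$

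The centers and their *cluster sizes* $\pi_j$ describe the data through a mixture $\hat f$:

$$\pi_j=\frac1n\sum_{s\in S}\psi_j(s),\qquad \hat f(x)=\sum_j\pi_jG_h(x-t_j). \tag{3}$$

Cheng regarded global optima in clustering as out of reach. He proposed that a fixed point of mean shift be accepted as a characterization of the data. How accurate is this characterization?

The statistical theory of mixture likelihoods gives nearly optimal rates for global maximizers [4], [5], but local maxima can be arbitrarily bad [6]. It has been conjectured that using many components removes the difficulty [7], [8]. For algorithms that also update the masses, global convergence is known for well-separated mixtures [8] and for population EM on the line [9]. It is also known for a descent on measures started with full support, although its particle version can fail in the plane [10], [11]. For the descent that only moves locations, the authors of [10] report that they could not obtain a convergence theorem.

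In this paper, the question is answered for small bandwidths in every fixed dimension. Suppose the data come from a positive, light-tailed density $f$ with $\alpha\ge2$ derivatives, in the sense of Definition 2. Fix $\varepsilon,\gamma,K>0$, and let $N\le n$ and $N^{-1/(d+4)}\le h\le n^{-\gamma}$. We prove that for large $n$, with probability $1-O(1/n)$, *every* local maximum with $\Lambda(T)\ge-K$ satisfies

$$\|\hat f-f\|_1\le n^{\varepsilon}\Big(h^\alpha+\frac1{\sqrt{Nh^d}}\Big). \tag{4}$$

At $T=S$, the function $p$ is the usual kernel estimate, whose bias has order $h^2$ however smooth $f$ may be. Data sharpening [12] reduces this bias by displacements designed for a given order. By (4), the single iteration (2) reduces it to every order that $f$ permits.

Section II gives the definitions. Section III shows the mechanism for infinite data. Section IV develops it into a regularity theorem for finite data, and Section V proves (4). Section VI shows that mean shift reaches centers satisfying (4), with applications to Gaussian mixtures and mode seeking.

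## II. Centers and Data

### A. Settled Centers

**Definition 1.** *Write $z_j(s)=(s-t_j)/h$. The centers are* settled *if, for every $j$,*

$$\Big|\sum_s\psi_j(s)z_j(s)\Big|\le N^{-2}, \tag{5}$$

$$\sum_s\psi_j(s)\big(1-\psi_j(s)\big)|z_j(s)|^2\le d\sum_s\psi_j(s)+N^{-2}. \tag{6}$$

*A fixed point of (2) is* stable *if the Hessian of $\Lambda$ is negative semidefinite there.*

**Claim 1.** Every local maximum of $\Lambda$ is a stable fixed point. Every configuration sufficiently close to a stable fixed point is settled.

*Proof.* Differentiation gives

$$nh\,\nabla_{t_j}\Lambda=\sum_s\psi_jz_j,\qquad nh^2\Delta_{t_j}\Lambda=\sum_s\big[\psi_j(1-\psi_j)|z_j|^2-d\psi_j\big]. \tag{7}$$

Thus the fixed points are the critical points of $\Lambda$. At a stable one, (5) and (6) hold with $0$ in place of $N^{-2}$. □

When the memberships are small, (6) is essentially the trace of the condition in [3] under which a cluster does not split.

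### B. Densities and Samples

**Definition 2.** *Let $\alpha\ge2$ be an integer and $b\ge1$. The class $\mathcal F(\alpha,b)$ consists of the positive $C^\alpha$ probability densities on $\mathbb R^d$ such that*

1) $|\partial^\beta f(x)|\le b(1+|x|)^bf(x)$ *for all $x$ and all $|\beta|\le\alpha$;*
2) $x\cdot\nabla f(x)\le-|x|^{1/b}f(x)$ *for $|x|\ge b$.*

**Example 1.** Both conditions are preserved by mixing. Consider all Gaussian mixtures whose means lie in a given ball and whose covariance eigenvalues lie in a given compact subinterval of $(0,\infty)$. For each $\alpha$, they belong to a single class $\mathcal F(\alpha,b)$. The number of components, their masses, and their separation are unrestricted. □

Throughout, $c$ and $C$ denote positive constants that may change from line to line. In this subsection, they depend only on $d$, $b$, and the radius of any fixed ball mentioned.

**Claim 2.** If $f\in\mathcal F(\alpha,b)$, then $f\ge c$ on each fixed ball, $f(x)\le C\exp(-|x|^{1/b})$, and $f(ux)\ge cf(x)$ for $0\le u\le1$.

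*Proof.* By the first condition, $f$ is comparable to $f(0)$ on each fixed ball. By the second, $f$ decreases along rays outside the ball of radius $b$, and $f(x)\le Cf(0)\exp(-|x|^{1/b})$. Since $\int f=1$, we have $c\le f(0)\le C$. □

**Definition 3.** *The data are* typical *for $f$ if $n^{-1}\sum_s|s|^2\le C_0$ and, for every box $I$ (a product of intervals),*

$$\Big|\#(S\cap I)-n\int_If\Big|\le C_0\Big(\sqrt{n\log n\textstyle\int_If}+\log n\Big). \tag{8}$$

For a suitable $C_0=C_0(d,b)$, an independent sample from $f\in\mathcal F(\alpha,b)$ is typical with probability at least $1-C/n$. The first requirement follows from Chebyshev's inequality. The second is the Vapnik–Chervonenkis relative deviation inequality for boxes [13, Theorem 5.1]. Randomness of the data is used nowhere else.

## III. Fixed Points and the Density Gradient

In this section only, sums over the data are replaced by integrals against $f$. The result is not needed later, but its proof is the model for Section IV.

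**Theorem 1.** *Let $f$ be a positive density with finite second moment, and suppose $\nabla\log f$ is $L$-Lipschitz. Suppose $\int\psi_j(x)(x-t_j)f(x)\,dx=0$ for all $j$, and put $V=\sum_j\int\psi_j|x-t_j|^2f$. Then*

$$\int|\nabla\log p-\nabla\log f|^2f\le L^2V+\frac{2(V-dh^2)}{h^4}. \tag{9}$$

*In particular, the left side is at most $dL^2h^2$ if $V\le dh^2$.*

*Proof.* Write $u=\nabla\log f$ and $g=\nabla\log p$, and let $J$ be the left side of (9). Both fields grow at most linearly and have bounded derivatives, which justifies the integrations by parts below. Since

$$\nabla(f\psi_j)=f\psi_j\big(u-g+(t_j-x)/h^2\big),$$

the fixed point condition gives $\int f\psi_j(u-g)=0$. For Gaussian mixture data, this form of the condition appears in [7]. It follows that

$$\int f(u-g)\cdot u=\sum_j\int f\psi_j(u-g)\cdot\big(u(x)-u(t_j)\big)\le\frac J2+\frac{L^2V}2.$$

On the other hand,

$$-\int f(u-g)\cdot g=\int f\big(\operatorname{div}g+|g|^2\big)=\int f\frac{\Delta p}{p}=\frac{V-dh^2}{h^4}.$$

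The two left sides add up to $J$. □

**Remark 1.** At a stable fixed point, $V-dh^2\le\sum_j\int\psi_j^2|x-t_j|^2f$. This is small when many centers share each data point. Three things remain to be done: to show that such sharing spreads through the data, to replace the error $dL^2h^2$ by one of arbitrary order, and to allow a finite sample. □

## IV. Regularity of Settled Centers

We localize the preceding argument by testing stability against cutoff functions, as is done for stable minimal surfaces [14]. In this section $h=1$ and $G=G_1$. The closed ball of radius $r$ about $x$ is $B(x,r)$, and $B_r=B(0,r)$. Put

$$\mu=\sum_j\delta_{t_j},\qquad P=G*\mu,$$

so that $\psi_j(x)=G(x-t_j)/P(x)$. The function $P$ measures the local number of centers.

### A. Even Data

**Definition 4.** *The data are* even at scale $R$, *with intensity $\lambda\ge1$ and error $\eta\le R^{-d}/4$, if $n\le e^{\sqrt R}$ and there is a polynomial $Q$ of degree less than $\alpha$ such that*

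1) $Q(0)=1$ *and* $|\partial^\beta Q(0)|\le R^{-2|\beta|}$ *for all $\beta$;*
2) $\big|\lambda^{-1}\#(S\cap I)-\int_IQ\big|\le\eta$ *for every box $I\subset X=[-10R,10R]^d$.*

Throughout this section, the data are even, $N\le n$, the centers are settled, and $R$ is sufficiently large. Constants, including the lower bound on $R$, depend only on $d$, $\alpha$, and the exponents and derivative orders mentioned.

The polynomial $\nu=\sum_k(-\Delta/2)^kQ/k!$ satisfies $G*\nu=Q$. On $X$, both $Q$ and $\nu$ equal $1+O(1/R)$, and their derivatives of order $k$ are $O(R^{-2k})$. Our goal is to bound

$$\omega=\nabla\log(P/Q).$$

**Claim 3.** If $F$ is smooth and supported in the interior of $X$, then

$$\Big|\lambda^{-1}\sum_sF(s)-\int FQ\Big|\le\eta\int|\partial_1\cdots\partial_dF|. \tag{10}$$

For fixed $c>0$, $x\in B_{2R}$, and $0\le r\le2R$,

$$\sum_{s:\,|s-x|\ge r}e^{-c|s-x|}\le C\lambda e^{-cr/2}. \tag{11}$$

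*Proof.* For (10), write $F(x)=\int_{y\le x}\partial_1\cdots\partial_dF(y)\,dy$ and apply evenness to the boxes $\{x\in X:x\ge y\}$. For (11), each unit cube holds at most $2\lambda$ data points of $X$, and the points outside $X$ contribute at most $ne^{-8cR}$. □

### B. Decay of Memberships

**Lemma 1.** *There is a constant $L=L(d)$ with the following property. Put $\theta_j=\max_{B(t_j,L)}\psi_j$. If $t_j\in B_{9R}$ and $\theta_j<1/2$, then*

$$\psi_j(x)\le C\theta_je^{-c|x-t_j|}\qquad\text{for all }x\in\mathbb R^d. \tag{12}$$

*Proof.* Write $\psi=\psi_j$ and $z=x-t_j$. The constant $L\ge1$ will be chosen below, and the constants that precede this choice do not depend on it.

The function $1/\psi$ is a sum of exponentials of affine functions, so $\log\psi$ is concave. The convex set $Y=\{\psi\ge1/2\}$ misses $B(t_j,1)$. Hence there is a unit vector $e$ with $e\cdot z\ge1$ on $Y$. Let $\sum'$ denote summation over the data outside $Y$. By (5),

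$$\sum_{s\in Y}\psi\le{\sum}'\psi|z|+N^{-2}.$$

Substitution in (6) gives

$$\tfrac12{\sum}'\psi|z|^2\le d{\sum}'\psi(1+|z|)+(d+1)N^{-2}.$$

Each cube of side $1/R$ in $X$ holds between $\lambda R^{-d}/2$ and $2\lambda R^{-d}$ data points. In particular, some data point has $|z|\le1$, and there $\psi\ge e^{-1/2}/N$. Thus $N^{-2}\le2\sum'\psi$. Using $d|z|\le|z|^2/4+d^2$, we obtain $\sum'\psi|z|^2\le C\sum'\psi$. By Chebyshev's inequality, there is $r_0=r_0(d)$ such that

$${\sum}'\psi|z|^2\le C\sum_{|z|\le r_0}\psi. \tag{13}$$

We now replace these sums by integrals. Jensen's inequality gives

$$\sum_l\psi_l(x)|x-t_l|^2\le2\log\frac{NG(0)}{P(x)}\le2\log N+|z|^2.$$

Since $\nabla\log\psi=t_j-\sum_l\psi_lt_l$, we have $|\nabla\log\psi|\le2L+2R^{1/4}$ on $B(t_j,L)$. For large $R$, therefore, $\psi$ varies by at most a factor of two on each cube of side $1/R$ in this ball. If $L\ge2r_0+3$, then (13) yields

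$$\int_{|z|\le L-1}\psi|z|^2\le C\int_{|z|\le r_0+1}\psi. \tag{14}$$

Let $x^*$ maximize $\psi$ on $B(t_j,r_0+1)$, and let $|y-t_j|=L-1$. For $x\in B(t_j,r_0+1)$, the midpoint of $x$ and $y$ is at distance between $(L-1)/4$ and $L-1$ from $t_j$. Log-concavity gives

$$\psi\Big(\frac{x+y}2\Big)\ge\psi(x)\sqrt{\psi(y)/\psi(x^*)}.$$

Integrating over $x$ and using (14), we find

$$2^{-d}\Big(\frac{L-1}4\Big)^2\sqrt{\psi(y)/\psi(x^*)}\le C.$$

Choose $L$ so large that this forces $\log\psi(y)\le\log\psi(x^*)-1$. Concavity along rays from $x^*$ then gives $\psi(x)\le\theta_j\exp(-|x-x^*|/(2L))$ for $|z|\ge L-1$. For smaller $|z|$, we have $\psi\le\theta_j$. □

Let $n_j$ be the number of centers in the unit grid cube containing $t_j$. Each of these centers $t$ has $G(x-t)\ge cG(x-t_j)$ on $B(t_j,L)$. Therefore, for every $j$,

$$\theta_j\le C_1/n_j. \tag{15}$$

**Lemma 2.** *Let $x\in B_{8R}$ and $P(x)\ge1$. For each $k$,*

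$$\sum_j\psi_j(x)(1+|x-t_j|)^k\le C. \tag{16}$$

*Consequently, $|\partial^\beta P(x)|\le CP(x)$ and $|\partial^\beta\omega(x)|\le C$ for each $\beta$.*

*Proof.* Divide the centers into three groups. Those in $B_{9R}$ with $n_j>2C_1$ satisfy $\psi_j(x)\le Ce^{-c|x-t_j|}/n_j$, by (12) and (15). Summing cube by cube bounds their contribution to (16). The other centers in $B_{9R}$ number at most $2C_1$ per cube and satisfy $\psi_j(x)\le G(x-t_j)$, so their contribution is also bounded. The remaining centers contribute at most $N\sup_{|z|\ge R}(1+|z|)^kG(z)\le C$.

The last assertions follow because each derivative of $G$ is a polynomial times $G$. □

### C. An Interior Estimate

**Lemma 3.** *Fix $A>0$. Suppose $P\ge M\ge1$ on a ball $B(x_0,\rho)\subset B_{2R}$. Then*

$$|\omega(x_0)|\le C\big[(1+\rho)^{-A}+\rho^{d+1}(\eta+M^{-1/2})\big]. \tag{17}$$

*Proof.* By Lemma 2, $\omega$ and each of its derivatives are bounded on the ball, so we may assume that $\rho$ is large. Fix an integer $m\ge2A+d+1$. For $2L\le r\le\rho$, put

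$$E(r)=\int_{B(x_0,r)}|\omega|^2,\qquad\Omega=\sum_{|\beta|\le m+d}|\partial^\beta\omega|,\qquad\kappa=\eta+M^{-1/2}.$$

Let $\|\cdot\|$ be the norm of $L^2(B(x_0,r))$. We will bound $E(r/8)$ in terms of $E(r)$.

*1) The test function.* Choose a smooth function $0\le a\le1$ that equals one on $B(x_0,r/8)$, vanishes outside $B(x_0,r/4)$, and has $|\partial^\beta a|\le Cr^{-|\beta|}$. The field $v=\nabla(a\nu)/\nu$, extended by zero, has $|\partial^\beta v|\le Cr^{-1-|\beta|}$. Define

$$W(x)=\int\big[a(t)\nabla G(x-t)-v(t)G(x-t)\big]\,d\mu(t). \tag{18}$$

By the choice of $v$, this integral vanishes identically if $d\mu$ is replaced by $\nu\,dt$. Our test function is

$$\Phi(x)=\frac{\operatorname{div}W(x)}{P(x)}=\sum_j\psi_j(x)\big[a(t_j)(|x-t_j|^2-d)+v(t_j)\cdot(x-t_j)\big].$$

Only centers in $B(x_0,r/4)$ occur. They have $\theta_j\le G(0)/M<1/2$, so Lemma 1 applies to them. By (15), their values of $\theta_j$ sum to at most $Cr^d$. Conditions (5) and (6), followed by (12) and (11), give

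$$\sum_s\Phi(s)\le\sum_ja(t_j)\sum_s\psi_j(s)^2|s-t_j|^2+\frac CN\le\frac{C\lambda r^d}M.$$

Here we used $M\le N$ and $\lambda\ge1$. Lemma 1 also gives

$$|\Phi(x)|+\frac{|W(x)|}{P(x)}\le Cr^de^{-c|x-x_0|}\qquad\text{for }|x-x_0|\ge r/2. \tag{19}$$

Choose a smooth function $0\le\chi\le1$ with bounded derivatives that equals one on $B(x_0,r/2)$ and vanishes outside $B(x_0,r)$. By (19) and (11),

$$\lambda^{-1}\sum_s\chi(s)\Phi(s)\le C\big(r^d/M+e^{-cr}\big). \tag{20}$$

*2) Expansion of $W$.* Fix $x\in B(x_0,r)$ and $|\beta|\le d+1$. Differentiate (18), and then replace $a$ and $v$ by their Taylor polynomials of degree $m-1$ at $x$. By (16), the error is $O(r^{-m}P(x))$. A polynomial of degree $k$ times $G$ is a linear combination of derivatives of $G$ of order at most $k$. Hence

$$\partial^\beta W=\mathcal L_\beta P+O(r^{-m}P).$$

Here $\mathcal L_\beta$ is $a\nabla\partial^\beta$ plus a differential operator of order at most $m+|\beta|$ whose coefficients are $O(1/r)$. The same computation for $\nu\,dt$ gives

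$$0=\mathcal L_\beta Q+O(r^{-m}).$$

Write $P=Qg$, so that $\omega=\nabla g/g$. By the product rule, each term of $\mathcal L_\beta P-g\mathcal L_\beta Q$ contains a derivative of $g$ of order between $1$ and $m+d+1$. Such a derivative, divided by $g$, is a polynomial without constant term in $\omega$ and its derivatives of order at most $m+d$. These are bounded, so the quotient is $O(\Omega)$. On $B(x_0,r)$, therefore,

$$\frac WP=a\omega+O\Big(\frac\Omega r+r^{-m}\Big),\qquad\frac{\partial^\beta W}P=O(\Omega+r^{-m}). \tag{21}$$

The derivatives of $1/P$ are $O(1/P)$, so we also have

$$|\partial_1\cdots\partial_d(\chi\Phi)|\le C(\Omega+r^{-m}). \tag{22}$$

*3) The energy inequality.* Since $\nabla(Q/P)=-\omega Q/P$, integration by parts gives

$$\int\chi\Phi Q=\int\chi Q\,\omega\cdot\frac WP-\int Q\,\nabla\chi\cdot\frac WP.$$

By (19) and (21), this is at least

$$\tfrac12E(r/8)-Cr^{-1}\|\Omega\|^2-Cr^{d-m}.$$

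By (10), (20), and (22), it is at most

$$C\big(r^d/M+\eta r^{d/2}\|\Omega\|+r^{d-m}\big).$$

Since $\eta r^{d/2}\|\Omega\|\le r^{-1}\|\Omega\|^2+r^{d+1}\eta^2$, we conclude that

$$E(r/8)\le C\big(r^{-1}\|\Omega\|^2+r^{d-m}+r^{d+1}\kappa^2\big). \tag{23}$$

*4) Iteration.* We use the interpolation inequality

$$\|\omega\|_{H^k}\le C\big(\tau^{-k}\|\omega\|+\tau^{l-k}\|\omega\|_{H^l}\big),\qquad 0<\tau\le1,\quad k<l,$$

whose constant is uniform over balls of radius at least one [15, Theorem 5.2]. Take $k=m+d$ and $\tau=r^{-1/(4k)}$. Lemma 2 gives $\|\omega\|_{H^l}\le Cr^{d/2}$ for each $l$. With $l$ sufficiently large,

$$\|\Omega\|\le C\big(r^{1/4}E(r)^{1/2}+r^{-m}\big). \tag{24}$$

Thus (23) becomes

$$E(r/8)\le C\big(r^{-1/2}E(r)+r^{d-m}+r^{d+1}\kappa^2\big).$$

Apply this $2m$ times, starting from $E(\rho)\le Cr^d$ at $r=\rho$. The result is

$$E(8^{-2m}\rho)\le C\big(\rho^{d-m}+\rho^{d+1}\kappa^2\big).$$

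Finally, Sobolev embedding on $B(x_0,1)$ gives $|\omega(x_0)|\le C\|\Omega\|$. Using (24) at $r=8^{-2m}\rho$ proves (17). □

### D. The Local Theorem

Lemma 3 assumes many centers throughout a ball. We now show that many centers near a single point are enough.

**Theorem 2.** *Fix $A\ge1$. Suppose the data are even at a sufficiently large scale $R$, the $N\le n$ centers are settled, and*

$$\kappa:=\eta+P(0)^{-1/2}\le R^{-d-3}.$$

*Then*

$$|\omega(0)|+\Big|\frac{n\hat f(0)}\lambda-1\Big|\le C\big(R^{-A}+R^{d+2}\kappa\big). \tag{25}$$

*Proof.* We first show that $P\ge cP(0)$ on $B_{2R}$. Let $M=e^{-H}P(0)$, with a constant $H>0$ to be chosen. For large $R$, we have $M\ge1$. Suppose $P$ takes the value $M$ in $B_{2R}$, and let $y$ be such a point nearest to the origin.

If $x$ lies on the segment from $0$ to $y$, at distance $\rho$ from $y$, then $B(x,\rho)\subset B_{|y|}$, where $P\ge M$. Lemma 3 with exponent two gives

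$$|\omega(x)|\le C(1+\rho)^{-2}+Ce^{H/2}R^{d+1}\kappa.$$

Integration along the segment yields $H\le C_2+Ce^{H/2}/R$, with constants independent of $H$. For $H=C_2+1$ and large $R$, this is a contradiction.

Write $\delta=R^{-A}+R^{d+2}\kappa$. Lemma 3, with $\rho=R$ and exponent $A+1$, now gives $|\omega|\le C\delta/R$ on $B_R$. This bounds the first term of (25), and it shows that

$$Q/P=(1+O(\delta))/P(0)\quad\text{on }B_R.$$

Let $\chi$ be a smooth cutoff that equals one on $B_{R/2}$ and vanishes outside $B_R$. If $t_j\in B_{R/4}$, then $\theta_j\le C/P(0)$. Apply (10) to $\chi\psi_j$, and apply (12) and (11) to $(1-\chi)\psi_j$. This gives

$$\frac{n\pi_j}\lambda=\int\chi(x)G(x-t_j)\frac{Q(x)}{P(x)}\,dx+O\Big(\frac{\eta+e^{-cR}}{P(0)}\Big)=\frac{1+O(\delta)}{P(0)}.$$

The centers outside $B_{R/4}$ contribute at most $ne^{-R^2/32}$ to each of $P(0)=\sum_jG(t_j)$ and $n\hat f(0)=\sum_jn\pi_jG(t_j)$. Hence $n\hat f(0)/\lambda=1+O(\delta)$. □

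## V. Settled Centers Characterize the Data

We return to a general bandwidth. The lower bound on the likelihood supplies one point with many centers nearby. Theorem 2 then spreads this property through the data.

**Theorem 3.** *Given $d,\alpha,b$ and $\varepsilon,\gamma,K>0$, there is $n_0$ such that the following holds for $n\ge n_0$. Let the data be typical for $f\in\mathcal F(\alpha,b)$, and let*

$$N\le n,\qquad N^{-1/(d+4)}\le h\le n^{-\gamma}. \tag{26}$$

*Then every settled $T$ with $\Lambda(T)\ge-K$ satisfies*

$$\|\hat f-f\|_1+h\sup_{|x|\le K}|\nabla\log p(x)-\nabla\log f(x)|\le n^\varepsilon\Big(h^\alpha+\frac1{\sqrt{Nh^d}}\Big). \tag{27}$$

*In particular, (27) holds at every local maximum of $\Lambda$ with value at least $-K$.*

*Proof.* Constants may depend on all the given parameters. Put

$$D=2d+\alpha+4,\qquad\sigma=\frac{\min(\varepsilon,\gamma,1)}{2D+4},\qquad R=n^\sigma,$$

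and

$$e(x)=h^\alpha+\big(Nh^df(x)\big)^{-1/2},\qquad U=\{x:Nh^{d+2}f(x)\ge R^{2D+2}\}.$$

Since $Nh^{d+2}\ge h^{-2}\ge n^{2\gamma}$, the set $U$ contains any fixed ball when $n$ is large. Let $U^*$ be the union of the segments from the origin to the points of $U$. By Claim 2 and $\alpha\ge2$, every $x\in U^*$ satisfies

$$f(x)\ge1/n,\qquad|x|\le(\log n)^C,\qquad e(x)\le ChR^{-D-1}. \tag{28}$$

*1) The pointwise estimate.* Fix $x\in U^*$ and use the coordinates $y=(\,\cdot-x)/h$. Settled centers remain settled, now with bandwidth one. Put $\lambda=nh^df(x)\ge1$, and let $Q$ be the Taylor polynomial of degree $\alpha-1$ of $f(x+hy)/f(x)$ at $y=0$.

By Definition 2 and (28), $f(x+hy)/f(x)$ lies between $1/2$ and $2$ on $[-10R,10R]^d$. Its derivatives of order $1\le k\le\alpha$ there are at most $h^k(\log n)^C\le R^{-2k}$, and its difference from $Q$ is at most $(hR)^\alpha(\log n)^C$. Together with (8), this shows that the rescaled data are even at scale $R$, with error

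$$\eta=R^{d+\alpha+1}e(x).$$

Suppose that

$$p(x)\ge R^{-2}f(x). \tag{29}$$

Then $P(0)=Nh^dp(x)$ satisfies $P(0)^{-1/2}\le Re(x)$. By (28), we have $\kappa\le2R^{d+\alpha+1}e(x)\le R^{-d-3}$. Apply Theorem 2 with $A=1/\sigma$, so that $R^{-A}=1/n\le Ce(x)$. We obtain

$$h\Big|\nabla\log\frac pf(x)\Big|+\Big|\frac{\hat f(x)}{f(x)}-1\Big|\le R^De(x). \tag{30}$$

In particular, $|\nabla\log(p/f)|\le C/R$ at every point of $U^*$ where (29) holds.

*2) Propagation.* By the second moment bound, some fixed ball about the origin contains all but a fraction $\sigma/2$ of the data. Everywhere, $p\le h^{-d}\le n$. If $p<1/R$ throughout this ball, then

$$\Lambda(T)\le-\Big(1-\frac\sigma2\Big)\sigma\log n+\frac\sigma2\log n<-K$$

for large $n$. So the ball contains a point $x_0$ with $p(x_0)\ge1/R$, and there $\log(p/f)\ge-\log R-C$.

Each point of $U^*$ is joined to $x_0$, through the origin, by a path in $U^*$ of length at most $(\log n)^C$. As long as (29) holds along this path, $\log(p/f)$ changes by at most $C(\log n)^C/R<1$. It therefore never falls to $-2\log R$. Thus (29) and (30) hold throughout $U^*$. Since $f\ge c$ on $B_K$, the gradient term of (27) is at most $CR^D(h^\alpha+(Nh^d)^{-1/2})$.

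*3) Integration.* By (30) and Claim 2,

$$\int_U|\hat f-f|\le R^D\Big(h^\alpha+\frac{\int\sqrt f}{\sqrt{Nh^d}}\Big),\qquad\int\sqrt f\le C.$$

A ball of radius $(\log n)^C$ carries all but $1/n$ of the mass of $f$. Using $Nh^{d+4}\ge1$, we get

$$\int_{U^c}f\le\frac{R^{2D+2}(\log n)^C}{Nh^{d+2}}\le\frac{R^{2D+3}}{\sqrt{Nh^d}}.$$

Both $f$ and $\hat f$ have integral one, so

$$\|\hat f-f\|_1\le2\int_U|\hat f-f|+2\int_{U^c}f.$$

Since $R^{2D+4}\le n^\varepsilon$, (27) follows. □

## VI. Convergence and Applications

In this section, the data are typical for $f\in\mathcal F(\alpha,b)$, $N=n$, the bandwidth satisfies (26), and $n$ is sufficiently large.

### A. Starting from the Data

**Claim 4.** There is $K=K(d,b)$ such that $\Lambda(T)\ge-K$ whenever $|t_j-s_j|\le h$ for all $j$.

*Proof.* Partition space into cubes $I$ of side $h$. Let $u_I$ be the fraction of the data in $I$, and let $g_I=\int_IG_1$. For a data point $s\in I$, we have $p(s)\ge ch^{-d}u_I$ and $g_I\ge ch^de^{-|s|^2}$. Therefore,

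$$\Lambda(T)\ge\sum_Iu_I\log\frac{u_I}{g_I}-C-\frac1n\sum_s|s|^2.$$

The first sum is a relative entropy, so it is nonnegative. □

**Theorem 4.** *For Lebesgue-almost every initial $T$ with $\Lambda(T)\ge-K$, the iteration (2) converges to a stable fixed point. The limit and all sufficiently late iterates satisfy (27).*

*Proof.* Let $T'$ be the image of $T$ under (2). Jensen's inequality and (7) give

$$\Lambda(T')-\Lambda(T)\ge\frac1{2h^2}\sum_j\pi_j|t_j'-t_j|^2,\qquad\nabla_{t_j}\Lambda=\frac{\pi_j}{h^2}(t_j'-t_j). \tag{31}$$

After one step, the centers stay in the convex hull of the data, where the $\pi_j$ have a positive lower bound. Hence the increase in $\Lambda$ is at least a fixed multiple of $|\nabla\Lambda(T)|\,|T'-T|$, and it vanishes only if $T'=T$. For a real analytic objective, every bounded sequence with these two properties converges [16, Theorem 3.2]. The limit is a fixed point with $\Lambda\ge-K$.

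Such centers cannot lie in a hyperplane. Indeed, by (8) and Claim 2, the mean squared distance of the data from any hyperplane is at least $c$. Centers in a hyperplane would thus have $\Lambda\le d\log(1/h)-c/(2h^2)<-K$.

At a fixed point, the derivative of (2) is

$$\Pi^{-1}(\Pi+h^2\nabla^2\Lambda),\qquad\Pi=\operatorname{diag}(\pi_jI).$$

The quadratic form of $\Pi+h^2\nabla^2\Lambda$ at $(y_1,\dots,y_N)$ is

$$\frac1{nh^2}\sum_s\operatorname{Var}_{j\sim\psi(s)}\big[y_j\cdot(s-t_j)\big].$$

If it vanishes, the affine functions $y_j\cdot(x-t_j)$ agree on the data, and hence everywhere. Then all $y_j$ equal one vector $y$, and $y\cdot t_j$ does not depend on $j$, so $y=0$. Thus (2) is a local diffeomorphism at every fixed point with $\Lambda\ge-K$. In particular, its analytic Jacobian determinant is not identically zero, so preimages of null sets under (2) are null.

We finish as in [17]. If such a fixed point is not stable, the derivative has an eigenvalue greater than one. By the center-stable manifold theorem [18, Theorem III.7], the fixed point has a neighborhood in which the points whose orbits never leave lie in a submanifold of lower dimension. Countably many of these neighborhoods cover the unstable fixed points with $\Lambda\ge-K$. An orbit converging to one of them eventually enters one of countably many null sets, so its initial point belongs to a null set. Claim 1 and Theorem 3 complete the proof. □

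### B. A Deterministic Variant

Conditions (5) and (6) can be checked directly, and each involves moving only one center. This allows an exact start at $T=S$.

**Theorem 5.** *Start from $T=S$ and repeat the following until $T$ is settled. Among all moves of one center by $\pm hn^{-7}$ along a coordinate axis, make one that gives the largest $\Lambda$, and then apply (2). This process halts within $n^{18}$ iterations, and its output satisfies (27).*

*Proof.* At the start of each iteration, the centers lie in the convex hull of the data. During a move, therefore, $|z_j(s)|\le C\sqrt n/h\le n$. Regard $n\Lambda$ as a function of $t_j/h$. Its second and third derivatives are sums of $n$ polynomials in $\psi_j\in[0,1]$ and $z_j$, of degree at most three in $z_j$. They are thus bounded by $Cn^4$.

If (5) fails, then by (7) some move increases $n\Lambda$ by at least $n^{-9}/\sqrt d-Cn^{-10}$. If (6) fails, the second derivative along some axis exceeds $n^{-2}/d$. The better of the two moves along that axis gains at least $n^{-16}/(2d)-Cn^{-17}$. By (31), the step (2) loses nothing.

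Since $-K\le\Lambda\le\log n$, there are at most $Cn^{17}\log n$ iterations. Theorem 3 applies to the output. □

### C. Applications

The following examples apply to every $T$ covered by Theorem 3 with $N=n$, and hence to the outputs in Theorems 4 and 5.

**Example 2.** Take $h=n^{-1/(2\alpha+d)}$. For each $\varepsilon>0$ and large $n$,

$$\|\hat f-f\|_1\le n^{-\alpha/(2\alpha+d)+\varepsilon}$$

with probability at least $1-C/n$, uniformly over $\mathcal F(\alpha,b)$. For large $b$, this class contains all densities that agree with $G_1$ outside the unit ball and are sufficiently close to it in $C^\alpha$. By the classical lower bound for such perturbations, no estimator has a better exponent than $\alpha/(2\alpha+d)$; see [19]. □

**Example 3.** Let $f$ be any Gaussian mixture as in Example 1. Given $\varepsilon>0$, take $h=n^{-\gamma}$ with $\gamma=\min\{\varepsilon/d,\,1/(d+4)\}$. Apply Theorem 3 with $\alpha\ge1/(2\gamma)$ and with $\varepsilon/4$ in place of $\varepsilon$. For large $n$, with probability at least $1-C/n$,

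$$\|\hat f-f\|_1\le n^{-1/2+\varepsilon}.$$

The exponent does not depend on the dimension. The components may overlap and have different covariances, and their number need not be known. □

**Example 4.** Ordinary Gaussian mean shift, with the settled centers as its data, has the shift $h^2\nabla\log p$ [2, Theorem 2]. With the bandwidth of Example 2, (27) shows that $\nabla\log p$ estimates $\nabla\log f$ on any fixed ball with error at most

$$\delta=n^{-(\alpha-1)/(2\alpha+d)+\varepsilon}.$$

Let $x^*$ be a mode of $f$ with negative definite Hessian. For a constant $C$ depending on $f$ and $x^*$, the field $\nabla\log p$ points inward on the sphere of radius $C\delta$ about $x^*$. Thus $p$ has a mode within $C\delta$ of $x^*$. Apart from $\varepsilon$, this is the minimax exponent for locating a mode [20]. □

## VII. Concluding Remarks

For smooth, light-tailed densities and small bandwidths, Cheng's decision to accept a local optimum costs nothing in the exponent of the error. The reason is that a ripple in the density of the centers, relative to the density of the data, is unstable wherever many centers share the data. Moving one center at a time already detects this instability. Centers that admit no such move must reproduce the data density to the order allowed by its smoothness.

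The results have limits. They concern the density, its gradient, and its modes. They do not say that the likelihood is globally maximized, or that the centers converge to the component means of a mixture. The bandwidth must tend to zero, and the required sample size depends on the dimension in a way that we have not estimated. For the unmodified iteration, Theorem 4 covers almost every start near $S$, but it does not cover the exact start $T=S$ or bound the number of steps. Closing these two gaps, and replacing $n^\varepsilon$ by a power of $\log n$, remain open.
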